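# Exact Convergence Rates of Penalized Splines with a Bridge Difference Penalty in Nonparametric Multiplicative Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least product relative error P-spline estimator with $p$ covariates and the penalty $\sum|\Delta^q\alpha_j|^\gamma$. The knots are equally spaced and form at most $n/\ln^2 n$ cells, the error and its reciprocal have all moments, and either $\gamma<1$ or $2q>p$. We find the exact exponent of the worst-case $L_2$ rate of the global minimizer over bounded Besov balls of smoothness at most $q$ that embed compactly in $L_2$. The lower bound holds even when an oracle chooses the number of knots and the smoothing parameter. For $2\le p<2q$, exactly one value, $\gamma=2(p-1)/(2q+p-2)$, gives the classical minimax rate up to a factor $n^{o(1)}$ on all these balls, and its penalty is nonconvex. For $p=1$, the rate is attained on all these balls that embed compactly in the continuous functions if and only if $\gamma\le 1/(2q^2-2q+1)$, and then with no logarithmic loss.

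**Subject Areas:** Mathematical Statistics

**Keywords:** Multiplicative Regression, Penalized Splines, Bridge Penalty, Besov Space, Spatial Adaptation

## 1. Introduction

Positive responses are often described by a multiplicative model and fitted by the least product relative error (LPRE) criterion of [1]. Chen, Wan, Xu, Zhong, Xia and Zhang [2] combined this criterion with the P-splines of [3]. They defined their estimator with the penalty $\lambda\sum_j|\Delta^q\alpha_j|^\gamma$ for an arbitrary $\gamma>0$, and then analyzed $\gamma=2$ for smooth functions of one covariate. Their motive was to avoid choosing the number and location of knots. That choice matters most when the regression function has spikes or jumps. We therefore ask for which $\gamma$ a single smoothing parameter can take its place.

Existing theory concerns particular exponents. Quadratic penalties are treated in [4] [5] [6]. For $\gamma=1$, locally adaptive splines and trend filtering are optimal over the total variation class that matches the penalty ([7] [8]), and there is a corresponding theory on lattices [9]. Penalizing the number of jumps gives bounds with logarithmic factors [10]. Bridge difference penalties were considered in [11], with slowly growing numbers of knots. Over Besov balls, wavelet shrinkage attains the minimax rate where linear estimators cannot [12]. Upper bounds for convex penalties that do not match the smoothness of the signal are given in [13]. To our knowledge, the exact rate of a P-spline as a function of $\gamma$ has not been determined.

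We determine its exponent when $\gamma<1$ or $2q>p$, under the conditions of Section 2.4. The answer compares an index $\sigma\in[0,1)$ of the function class with an index $\chi\ge0$ of the penalty. On a spatially inhomogeneous class ($\sigma>0$), the estimator has the optimal exponent exactly when $\sigma\le\chi\le1$. If $\chi<\sigma$, the penalty erases narrow features of the signal. If $\chi>1$, it is too weak on narrow features of the noise. The loss also occurs for fixed functions. Take $p=1$, $q=2$ and a piecewise $C^2$ function with a jump. The best-tuned error is of order $n^{-1/4}$ for $\gamma=2$ and of order $n^{-2/7}$ for $\gamma=1$, whereas it is $O(n^{-2/5})$ for $\gamma<1/5$.

Several ideas in the proof are borrowed. We use the multilevel spline approximation of [14] and the basic inequality for penalized estimators [15]. The link between concave penalties and thresholding is familiar for orthogonal bases [16]. The special role of a penalty that scales like the $L_2$ norm appears, for total variation in the plane, in [17].

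Section 2 defines the estimator and proves the main theorem. Section 3 derives the critical exponents and treats a function with a jump. Section 4 concludes.

## 2. Methodology

### 2.1. Model and Estimation

We observe $n$ independent copies of $(Y,Z)$, where
$$Y=\exp(g(Z))\,\varepsilon,\qquad Z\in[0,1]^p .$$
With $\rho(x)=e^x+e^{-x}-2$, the LPRE loss is
$$L_n(u)=n^{-1}\sum_{i=1}^n\rho(\ln Y_i-u(Z_i)).$$

Fix integers $q\ge1$ and $d\ge q-1$. Let $N_d$ be the cardinal B-spline of degree $d$, supported on $[0,d+1]$. With $k$ knot intervals on each axis, let $\mathcal S_k$ consist of the functions
$$u_\alpha(z)=\sum_{i\in\mathcal I}\alpha_i\prod_{a=1}^pN_d(kz_a-i_a),\qquad \mathcal I=\{-d,\dots,k-1\}^p .$$
Write $\|\cdot\|$ for the norm of $L_2[0,1]^p$, and $|\cdot|_t$ for the $\ell_t$ quasi-norm of an array. We use the standard local stability and polynomial reproduction properties of B-splines [18]. In particular, $\|u_\alpha\|^2\asymp k^{-p}|\alpha|_2^2$.

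Let $\Delta_a$ denote differencing in the $a$-th index. For $\gamma>0$, put
$$J(u_\alpha)=k^{s\gamma-p}\sum_{a=1}^p|\Delta_a^q\alpha|_\gamma^\gamma,\qquad s=q+(1/\gamma-1)_+ .$$
The power of $k$ only rescales the smoothing parameter. The functional $J^{1/\max(1,\gamma)}$ is subadditive, and $J(u+v)\le2^\gamma\{J(u)+J(v)\}$.

The estimator $\hat g_{k,\lambda}$ is any element of $\mathcal S_k$ at which
$$Q_n(u)=L_n(u)+\lambda J(u)$$
is within $1/n$ of its infimum. Our results hold for all such elements simultaneously. For $p=1$, this is the criterion of [2] with equally spaced knots. We call $(k,\lambda)$ *admissible* if $k^p\le n/\ln^2n$ and $\lambda\ge0$.

### 2.2. Computation

The problem is convex for $\gamma\ge1$. For $\gamma<1$, $p=1$ and $\lambda\le1$, it can still be solved in polynomial time with probability tending to one. Indeed, on the event constructed in Lemma 2.3, $Q_n(u_\alpha)\le Q_n(0)$ implies $|\alpha|_\infty=O(\sqrt k)$. Rounding such coefficients to a grid of mesh $n^{-C}$ changes $Q_n$ by less than $1/(2n)$ if $C$ is large. Each term of $Q_n$ involves at most $\max(d,q)+1$ consecutive coefficients, so dynamic programming finds the minimum over the grid.

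### 2.3. Choice of Smoothing Parameter and Knots

Suppose that a bound $L$ for $|g|$ is known. On one half of the sample, compute $\hat g_{k,\lambda}$ for every admissible $k$ that is a power of two and every
$$\lambda\in\{0\}\cup\{2^{-i}:0\le i\le\ln^2n\}.$$
Truncate each fit to $[-L,L]$. Let $\tilde g$ be the truncated fit with the smallest LPRE loss on the other half.

### 2.4. Asymptotic Results

We use the following conditions, where $\Delta_h^q$ is the $q$-th difference of a function with step $h\in\mathbb R^p$.

**(A1)** $g$ belongs to the class $\mathcal B(r,\tau,L)$ of measurable functions on $\mathbb R^p$ that vanish outside $[-1,2]^p$ and satisfy $|g|\le L$ and $\|\Delta_h^qg\|_{L_\tau(\mathbb R^p)}\le L|h|^r$ for all $h$. Here $0<\tau\le2$ and $p(1/\tau-1/2)<r\le q$.

**(A2)** $\gamma<1$ or $2q>p$.

**(A3)** $Z$ has a density bounded away from zero and infinity.

**(A4)** $\varepsilon$ is positive, nonconstant and independent of $Z$, and $E\varepsilon=E\varepsilon^{-1}$.

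**(A5)** $W=\varepsilon+\varepsilon^{-1}$ has finite moments of all orders.

Condition (A1) describes bounded Besov–Nikolskii balls. It covers Hölder, Sobolev and bounded variation classes within its range, and smaller $\tau$ allows more spatial inhomogeneity. Condition (A2) always holds for $p=1$. Condition (A5) is stronger than the moment condition stated in [2], but all three error laws simulated there satisfy it. It provides a sequence $\Lambda=\Lambda_n$ with
$$\ln n\le\Lambda=n^{o(1)},\qquad nE[W1\{W>\Lambda\}]\to0 .$$
If $W$ has an exponential moment, one can take $\Lambda\asymp\ln n$.

Define
$$y=\frac1\gamma-\frac12,\qquad \chi=\frac{p\,y_+}{s},\qquad \sigma=\frac pr\Big(\frac1\tau-\frac12\Big),\qquad \kappa=\min\Big\{2,\frac{p}{r(1-\sigma)}\Big\},$$
and
$$D=\frac pr+\kappa\times\begin{cases}\sigma-\chi,&\chi<\sigma,\\ 0,&\sigma\le\chi\le1,\\ \sigma(1-1/\chi),&\chi>1,\end{cases}\qquad\qquad \delta_n=n^{-1/(2+D)}. \tag{1}$$
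Also put $\bar D=p/r+\kappa\sigma$, so that $D\le\bar D<2+D$. Constants $c,C>0$ may depend on the fixed parameters and distributions, but not on $n,k,\lambda$ or $g$.

**Theorem 2.1** *Assume (A1)–(A5).*

1) *There are nonrandom admissible pairs $(k,\lambda)$, depending on $n$, such that*
$$\sup_{g\in\mathcal B(r,\tau,L)}P\big(\|\hat g_{k,\lambda}-g\|>C_n\delta_n\big)\to0 .$$
*If $\chi<1$ and $\gamma\le2$, any admissible $k\ge\delta_n^{-\bar D/p}$ may be used, with $\lambda\asymp\delta_n^{2-\gamma+s\gamma D/p}$.*

2) *There are $g_n\in\mathcal B(r,\tau,L)$ such that, when $g=g_n$,*
$$P\Big(\inf_{(k,\lambda)\ \mathrm{admissible}}\|\hat g_{k,\lambda}-g_n\|\ge c_n\delta_n\Big)\to1 .$$

3) *The bound in 1) also holds for $\tilde g$, which uses neither $r$ nor $\tau$.*

*Here $c_n$ and $C_n$ are positive constants, with two exceptions. If $\chi=\sigma>0$, then $C_n=(\ln n)^C$. If $\chi\ge1$, then $C_n=1/c_n=\Lambda^C$.*

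The proof needs some notation and four lemmas. For an accuracy $0<\delta<1/2$, let
$$\ell_0=\delta^{-1/r},\quad f_0=1,\qquad \ell_1=\delta^{-\bar D/p},\quad f_1=\delta^\kappa,\qquad H_i=\delta f_i^{-1/2}.$$
These numbers describe a dense signal and a sparse signal. Signal $i$ has bumps of width $1/\ell_i$ and height $H_i$ on a fraction $f_i$ of the cube. Substitution gives
$$H_i\le1,\qquad f_i\ell_i^p\ge1,\qquad H_if_i^{1/\tau}\ell_i^r=1 . \tag{2}$$
Define, for real $m>0$,
$$R_\delta=\max_{i=0,1}H_if_i^{1/\gamma}\ell_i^s,\qquad \omega_m=(m^p/n)^{1/2},\qquad \lambda(m)=\omega_m^{2-\gamma}m^{-s\gamma}=(n^{-y}m^{py-s})^\gamma .$$
Then $R_\delta=\delta\ell_0^s\max\{1,\delta^{\kappa(y-s\sigma/p)}\}\ge1$.

If $\chi<1$, then $\lambda(m)$ is a decreasing power of $m$, and
$$R_\delta\ge\delta^{1-sD/p},\quad\text{with equality when }\gamma\le2 . \tag{3}$$
In this case (A2) gives $s>p/2$. We may therefore fix $\vartheta$ with $p/(2s)<\vartheta<1$ and $\vartheta y<1/2$.

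If $\chi\ge1$, then $\lambda(m)$ is nondecreasing, and
$$\lambda(\ell_1)R_\delta^\gamma=\delta^2(\delta_n/\delta)^{(2+D)\gamma y}. \tag{4}$$
In this case (A2) gives $\gamma<1$, and we set $\vartheta=1/(2y)<1$.

The sum $(1-\vartheta)/2+\vartheta/\gamma=1/2+\vartheta y$ is less than one in the first case and equal to one in the second. In both cases $\vartheta/\gamma<1$.

Call an array *polynomial* if it is a polynomial of degree less than $q$ in each index.

**Lemma 2.1** *For any array $\alpha$ on a box of indices with sides at most $h$, there is a polynomial array $P$ on the box such that*
$$|\alpha-P|_\gamma^\gamma\le Ch^{s\gamma}\sum_a|\Delta_a^q\alpha|_\gamma^\gamma,\qquad |P|_2\le C|\alpha|_2 .$$

**Proof.** Let $h_a$ be the side in direction $a$. If $h_a\le q$, let $I_a$ be the identity. Otherwise, take $q$ index intervals whose sizes and mutual distances are at least $ch_a$, and draw one node uniformly from each. Let $I_a$ be Lagrange interpolation at these nodes in direction $a$. Choose the nodes independently in different directions. The Lagrange polynomials are uniformly bounded, so $E|I_ax|_t^t\le C_t|x|_t^t$ for every array $x$ and every $t>0$.

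On a line in direction $a$, the discrete Taylor formula gives $|(1-I_a)x|_\infty\le Ch^{q-1}|\Delta^qx|_1$. Hence
$$|(1-I_a)x|_\gamma^\gamma\le Ch^{1+(q-1)\gamma+(\gamma-1)_+}|\Delta^qx|_\gamma^\gamma=Ch^{s\gamma}|\Delta^qx|_\gamma^\gamma .$$
Take $P=I_1\cdots I_p\alpha$. Since $\alpha-P=\sum_aI_1\cdots I_{a-1}(1-I_a)\alpha$, both claims hold in expectation. By Markov's inequality, they hold together for some choice of nodes. ∎

The same interpolation shows that the maximum of a polynomial array is at most $C_t$ times its $t$-th power mean, uniformly in the box.

Next, choose a bounded function $\tilde N$ supported on $[0,1]$ with $\int\tilde N(x)N_d(x-i)\,dx=1\{i=0\}$. Let $Tv\in\mathcal S_k$ have coefficients $k^p\int v(z)\prod_a\tilde N(kz_a-i_a)\,dz$. The operator $T$ is local, is bounded in $L_2$ and $L_\infty$, and reproduces polynomials of degree less than $q$.

For $\ell=1,2,4,\dots$, let $\varphi_{\ell j}(z)=\prod_aN_{d'}(\ell z_a-j_a)$, where $d'=q-1$ if $\gamma\le1$ and $d'=q$ otherwise. For $\ell\le k$,
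$$J\Big(T\sum_jc_j\varphi_{\ell j}\Big)\le C\ell^{s\gamma-p}\sum_j|c_j|^\gamma . \tag{5}$$
By bounded overlap, it suffices to check this for one term. The coefficient differences of $T\varphi_{\ell j}$ are local averages of differences of $\varphi_{\ell j}$ with step $1/k$. If $d'=q-1$, they vanish away from the knot hyperplanes of $\varphi_{\ell j}$. Thus $O((k/\ell)^{p-1})$ of them are nonzero, each of size $O((\ell/k)^{q-1})$. If $d'=q$, then $O((k/\ell)^p)$ are nonzero, each of size $O((\ell/k)^q)$. Both cases give (5).

**Lemma 2.2** *If $g$ satisfies (A1) and $k\ge\ell_1$, there is $u_0\in\mathcal S_k$ with*
$$\|u_0\|_\infty\le C,\qquad \|u_0-g\|\le C\delta,\qquad J(u_0)\le CR_\delta^\gamma .$$
*When $\chi=\sigma>0$, the last bound has an extra factor $\ln^C(1/\delta)$.*

**Proof.** *Step 1: a multilevel expansion.* We use Whitney's inequality in averaged form (see [14]). For a cube $Q$ and $0<\tau<\infty$,
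$$\inf_{\deg P<q}\int_Q|g-P|^\tau\le\frac C{|Q|}\int_{|h|\le\operatorname{diam}Q}\int_Q|\Delta_h^qg|^\tau\,dz\,dh .$$
Let $Q_{\ell j}=(j+[-M,M]^p)/\ell$, where $M$ is a large constant. Let $e_{\ell j}$ be the least $\tau$-th power mean of $|g-P|$ on $Q_{\ell j}$ over $\deg P<q$. Summing Whitney's inequality and using $|g|\le L$, we obtain
$$\ell^{-p}\sum_je_{\ell j}^\tau\le C\ell^{-r\tau},\qquad e_{\ell j}\le C\bar H(\ell),\quad \bar H(\ell)=\min(1,\ell^{p/\tau-r}). \tag{6}$$
One checks that $\bar H(\ell_1)=H_1$ and
$$\ell^{-p}\sum_je_{\ell j}^2\le C\bar H(\ell)^{2-\tau}\ell^{-r\tau}=C\ell^{-2p/\bar D}. \tag{7}$$

On each cell $(j+[0,1]^p)/\ell$, take a best $L_\tau$ approximation to $g$ of degree less than $q$. Let $b_{\ell j}$ be its $j$-th coefficient in the basis $(\varphi_{\ell i})_i$, and put $v_\ell=\sum_jb_{\ell j}\varphi_{\ell j}$. Equivalence of quasi-norms on polynomials gives $|v_\ell|\le C$.

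Suppose that $P$ attains $e_{\ell j}$. By the same equivalence, every cell polynomial of level $\ell$ or $\ell/2$ whose cell lies in $Q_{\ell j}$ is within $Ce_{\ell j}$ of $P$ on $Q_{\ell j}$. So, for $\ell\geq2$,
$$|v_\ell-P|+|v_{\ell/2}-P|\le Ce_{\ell j} \tag{8}$$
on the concentric cube of half the size. With $v_{1/2}=0$, it follows that
$$v_\ell-v_{\ell/2}=\sum_jc_{\ell j}\varphi_{\ell j},$$
where $O(\ell^p)$ coefficients are nonzero and the $|c_{\ell j}|$ obey the bounds (6) and (7). Also $v_\ell\to g$ in $L_\tau$. Summing over levels gives $\|g-v_\ell\|_{L_2(\mathbb R^p)}\le C\ell^{-p/\bar D}$.

For $k/2<\ell\le k$, polynomial reproduction and (8) give $|Tv_\ell-v_\ell|\le Ce_{\ell j}$ on the $j$-th cell. Hence $\|Tg-g\|\le Ck^{-p/\bar D}\le C\delta$. It now suffices to find a bounded $v$ with $\|v-g\|_{L_2(\mathbb R^p)}\le C\delta$ for which $u_0=Tv$ has the required penalty.

*Step 2: choosing the terms.* Let $v^*$ be the last $v_\ell$ with $\ell\le\ell_1$. Let $J_\ell$ denote the bound (5) for the terms that we keep at level $\ell$.

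If $\gamma>\tau$, take $v=v^*$. Then $J_\ell\le C\ell^{s\gamma-r\tau}\bar H(\ell)^{\gamma-\tau}$. This is a positive power of $\ell$, because $s\ge r$. By (2), its value at $\ell_1$ is at most $CR_\delta^\gamma$. Summing the geometric series proves the claim.

If $\gamma\le\tau$ and $s=r$, then $\gamma\ge1$ and $r=q$. Take $v=g$. The inequalities of Jensen and Hölder give
$$J(Tg)\le Ck^{q\gamma}\sup_{|h|=1/k}\|\Delta_h^qg\|_{L_\gamma}^\gamma\le C\le CR_\delta^\gamma .$$

Finally, let $\gamma\le\tau$ and $s>r$. Keep all terms with $\ell\le\ell_0$. Hölder's inequality gives $J_\ell\le C\ell^{(s-r)\gamma}$, so their total penalty is at most $C(\delta\ell_0^s)^\gamma$. If $\tau=2$, then $\ell_1=\ell_0$ and we are done.

If $\tau<2$, then at levels $\ell_0<\ell\le\ell_1$ keep only the terms with $|c_{\ell j}|>t_\ell$, where
$$t_\ell^{2-\tau}\ell^{-r\tau}=a_\ell\delta^2,\qquad a_\ell=(\ell_0/\ell)^\iota+(\ell/\ell_1)^\iota,$$
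and $\iota>0$ is small. The discarded part has $L_2$ norm at most $C\delta\sum a_\ell^{1/2}\le C\delta$. Its supremum is at most $C\sum t_\ell\le CH_1\le C$, so $v$ is bounded. Moreover,
$$J_\ell\le C\ell^{s\gamma-r\tau}t_\ell^{\gamma-\tau}=C(\delta\ell_0^s)^\gamma(\ell/\ell_0)^{\gamma s(\sigma-\chi)/\sigma}\,a_\ell^{-(\tau-\gamma)/(2-\tau)} .$$
Without the last factor, this bound is at most $CR_\delta^\gamma$ at both $\ell_0$ and $\ell_1$. If $\chi\ne\sigma$ and $\iota$ is small, the full bound decreases geometrically from the larger endpoint, and the claim follows. If $\chi=\sigma$, use $a_\ell=\ln^{-2}(1/\delta)$ instead. ∎

For each admissible $k$, let $u_0\in\mathcal S_k$ be nonrandom with $\|u_0\|_\infty\le C$. Define
$$\zeta_i=\rho'(\ln Y_i-u_0(Z_i))1\{W_i\le\Lambda\},\qquad \nu(v)=\frac1n\sum_{i=1}^n\{\zeta_iv(Z_i)-E\zeta_iv(Z_i)\},$$
and put $b=\|u_0-g\|+1/n$.

**Lemma 2.3** *Fix $c_0>0$. With probability tending to one, uniformly in $|g|\le L$, the following hold for all admissible $k\ge n^{c_0}$ and all $v\in\mathcal S_k$.*

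(i) *We have*
$$L_n(u_0+v)-L_n(u_0)+\nu(v)\ge c\|v\|^2-Cb\|v\| .$$
*If $\|v\|_\infty\le1$, the left side is at most $C(\|v\|_\infty^2+b^2)$.*

(ii) $|\nu(v)|\le C\omega_k\|v\|$.

(iii) *If $\chi<1$, then for all $m\ge n^{c_0}$,*
$$|\nu(v)|\le C\omega_m^2\big(U+U^{1-\vartheta}V^{\vartheta/\gamma}\big),\qquad U=\frac{\|v\|}{\omega_m},\quad V=\frac{\lambda(m)J(v)}{\omega_m^2}.$$

(iv) *If $\chi\ge1$, then*
$$|\nu(v)|\le C\Lambda^3\big[n^{-1/2}\|v\|+\|v\|^{1-\vartheta}\{\lambda(k)J(v)\}^{\vartheta/\gamma}\big].$$

(v) *For each power of two $\ell\in[n^{c_0},ck]$, some $w_\ell\in\mathcal S_k$ satisfies $\|w_\ell\|_\infty\le C$, $J(w_\ell)\le C\ell^{s\gamma}$ and $\nu(w_\ell)\ge c\omega_\ell$.*

**Proof.** (i) With probability tending to one, $\max_iW_i\le\Lambda$ and $n^{-1}\sum W_i\le C$. Each knot cell contains at least $c\ln^2n$ observations in expectation. Apply Bernstein's inequality to the entries of its polynomial Gram matrix, and take a union bound over cells and $k$. This gives $n^{-1}\sum v(Z_i)^2\ge c\|v\|^2$.

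By (A4), $E\rho'(\ln\varepsilon+t)=2E(\varepsilon)\sinh t$. Hence $|E(\zeta_i\mid Z_i)|\le C(|g-u_0|(Z_i)+1/n)$. Taylor's formula now proves (i), because $\rho''\ge2$ everywhere and $\rho''(\ln\varepsilon+t)\le CW$ for bounded $t$.

(ii)–(iv) Halve the sides of $\mathcal I$ repeatedly until only single indices remain. At level $\ell=1,2,4,\dots$, there are $O(\ell^p)$ boxes with sides of order $k/\ell$, and $\ell\le Ck$.

Write $v=u_\alpha$. Apply Lemma 2.1 on each box of level $\ell$ to get a piecewise polynomial array $P_\ell$. At the last level $P_\ell=\alpha$. On each box, fix a basis of polynomial arrays that is orthonormal for the inner product $k^{-p}\sum_i\alpha_i\alpha_i'$. Its elements are bounded by $C\ell^{p/2}$.

Let $\theta_\ell$ be the coordinates of $P_\ell-P_{\ell/2}$ in the level $\ell$ basis, with $P_{1/2}=0$. Lemma 2.1 and the remark after it give
$$|\theta_\ell|_2\le C\|v\|,\qquad |\theta_\ell|_\gamma\le C\ell^{py-s}J(v)^{1/\gamma}, \tag{9}$$
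the second bound being for $\ell\ge2$. Furthermore,
$$\nu(v)=n^{-1/2}\sum_\ell\langle\theta_\ell,z_\ell\rangle,$$
where the entries of $z_\ell$ are the values of $\sqrt n\,\nu$ at the splines of the basis arrays. The vectors $z_\ell$ do not depend on $v$.

Since $|\zeta_i|\le CW_i$ and $\ell^p\le Cn$, Rosenthal's inequality bounds each fixed moment of each entry. Thus $E|z_\ell|_t\le C\ell^{p/t}$ for fixed $t\ge2$.

We use Talagrand's inequality [19]. It states that a supremum $S$ of centered i.i.d. sums, with variances at most $\varsigma^2$ and summands bounded by $B$, exceeds $2ES+C(\varsigma\sqrt x+Bx)$ with probability at most $e^{-x}$. By duality, it applies to $|z_\ell|_t$ with $\varsigma\le C$ and $B\le C\Lambda$. It also applies to single entries. A union bound over $k$, $\ell$ and the entries gives
$$|z_\ell|_t\le C(\ell^{p/t}+\Lambda^2),\qquad |z_\ell|_\infty\le C\Lambda^2 .$$
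Consequently $|z_\ell|_t\le C\ell^{p/t}$ when $\ell\ge n^{c_0}$. By Hölder's inequality, this last bound also holds for $1\le t<2$.

By the Cauchy–Schwarz inequality, the levels $\ell\le m$ contribute at most $C\omega_m\|v\|$ to $\nu(v)$. Taking all levels gives (ii). For (iii), let $1/t=1/2-\vartheta y$. For $\ell>m$, Hölder's inequality and (9) give
$$|\langle\theta_\ell,z_\ell\rangle|\le|\theta_\ell|_2^{1-\vartheta}|\theta_\ell|_\gamma^\vartheta|z_\ell|_t\le C\ell^{p/2-\vartheta s}\|v\|^{1-\vartheta}J(v)^{\vartheta/\gamma}.$$
The power of $\ell$ is negative, and summation proves (iii). For (iv), use the first of these inequalities with $t=\infty$ at each of the $O(\ln n)$ levels $\ell\ge2$, together with $\ell^{py-s}\le Ck^{py-s}$.

(v) Consider the $\varphi_{\ell j}$ supported in $[0,1]^p$, whose number is of order $\ell^p$. If $\ell/k$ is small, then $\|T\varphi_{\ell j}\|^2\asymp\ell^{-p}$. Put $X_j=\nu(T\varphi_{\ell j})$ and $w_\ell=\sum_j\operatorname{sign}(X_j)T\varphi_{\ell j}$. Bounded overlap and (5) give the first two claims.

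Because $\varepsilon$ is nonconstant, $\operatorname{Var}(\zeta_i\mid Z_i)\ge c$ for large $n$. Hence $EX_j^2\asymp(n\ell^p)^{-1}$, while $EX_j^4\le C(n\ell^p)^{-2}$. By Hölder's inequality, $E|X_j|\ge c(n\ell^p)^{-1/2}$. So $\nu(w_\ell)=\sum_j|X_j|$ has mean at least $c\omega_\ell$.

One observation changes this sum by at most $C\Lambda/n$. By the bounded differences inequality, the sum is within $C\Lambda(\ln n/n)^{1/2}=o(\omega_\ell)$ of its mean, except with probability $n^{-3}$. A union bound finishes the proof. ∎

From now on take $c_0=D/\{2p(2+D)\}$. All resolutions used below exceed $n^{c_0}$ for large $n$.

**Lemma 2.4** *Let $\delta=\eta\delta_n$ and $|g|\le L$. Suppose that the following hold for large $n$, with constants $c_1,c_2,C_1$ independent of $\eta$.*

(a) *If $u\in\mathcal S_k$ and $\|u-g\|\le c_1\delta$, then $k\ge\ell_1$ and $J(u)\ge c_2R_\delta^\gamma$.*

(b) *For each $k\ge\ell_1$, some $u_0\in\mathcal S_k$ has $\|u_0\|_\infty\le C_1$, $\|u_0-g\|\le C_1\delta$ and $J(u_0)\le2^{-\gamma-1}c_2R_\delta^\gamma$.*

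*Take $\eta$ to be a small enough constant if $\chi<1$, and $\eta=\Lambda^{-C}$ with $C$ large enough if $\chi\ge1$. Then, with probability tending to one, $\|\hat g_{k,\lambda}-g\|>c_1\delta$ for all admissible $(k,\lambda)$.*

**Proof.** Work on the event of Lemma 2.3. Suppose that some $\hat g=\hat g_{k,\lambda}$ has $\|\hat g-g\|\le c_1\delta$, and put $v=\hat g-u_0$. Then
$$\|v\|\le C\delta,\qquad 2^\gamma J(u_0)\le J(\hat g)/2,\qquad J(v)\le CJ(\hat g).$$
For $w\in\mathcal S_k$ with $\|w\|_\infty\le1$, the inequality $Q_n(\hat g)\le Q_n(u_0+w)+1/n$ and (i) give
$$\tfrac12\lambda J(\hat g)+\big\{\nu(w)-C\|w\|_\infty^2-2^\gamma\lambda J(w)\big\}\le\nu(v)+C\delta^2 . \tag{10}$$
For $w=x\omega_\ell w_\ell$, the term in braces is at least $\omega_\ell^2\{cx-Cx^2-Cx^\gamma\lambda/\lambda(\ell)\}$. Fix a small $x>0$. Then there is $c_3>0$ such that, for $\ell$ as in (v),
$$\lambda\le c_3\lambda(\ell)\quad\Longrightarrow\quad \tfrac12\lambda J(\hat g)+c\omega_\ell^2\le\nu(v)+C\delta^2 . \tag{11}$$

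*The case $\chi<1$.* Let $A\geq1$ be a constant, and define $m_1$ by $\omega_{m_1}=A\delta$. Then $m_1^p=A^2\eta^{2+D}\delta^{-D}$. So $m_1\le\ell_1\le k$ when $\eta$ is small, depending on $A$.

Suppose first that $\lambda<\lambda(m_1)$. Let $m=k$ if $\lambda\le\lambda(k)$, and otherwise let $m$ solve $\lambda(m)=\lambda$. In either event $m\ge m_1$, so $\delta/\omega_m\le1/A$. Since $\lambda(\cdot)$ is a decreasing power, (11) applies with some $\ell\asymp m$.

If $m=k$, then (11) and (ii) give $c\le C/A$. Otherwise, put $\hat V=\lambda(m)J(\hat g)/\omega_m^2$. Then (11) and (iii) give
$$c+\hat V/2\le CA^{-(1-\vartheta)}(1+\hat V).$$
The constants do not depend on $A$ or $\eta$. Fix $A$ so large that both inequalities are impossible.

Therefore $\lambda\ge\lambda(m_1)$. Use (10) with $w=0$, and (iii) with $m=m_1$. This gives $\hat V\le C(1+\hat V^{\vartheta/\gamma})$, so $\hat V\le C$. By (3),
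$$J(\hat g)^{1/\gamma}\le C\omega_{m_1}m_1^s\le CA(A^2\eta^{2+D})^{s/p}R_\delta .$$
For small $\eta$, this contradicts (a).

*The case $\chi\ge1$.* Since $k\ge\ell_1$, we have $\omega_k^2/\delta^2\ge\eta^{-(2+D)}\to\infty$. By (ii), the conclusion of (11) fails for $\ell\asymp k$. Hence $\lambda\ge c\lambda(k)$.

Put $X=\lambda(k)J(\hat g)$. Then (10) with $w=0$ and (iv) give
$$X\le C\Lambda^3(\delta^2+\delta^{1-\vartheta}X^{\vartheta/\gamma}).$$
Because $(1-\vartheta)/2+\vartheta/\gamma=1$, it follows that $X\le\Lambda^{C'}\delta^2$, with $C'$ independent of $\eta$. On the other hand, (a) and (4) give $X\ge c\delta^2\eta^{-(2+D)\gamma y}$. This is a contradiction for the stated $\eta$. ∎

**Proof of Theorem 2.1.** 1) Take $\delta=\delta_n$. Since $\bar D<2+D$, the integers $k\in[\ell_1,2\ell_1]$ are admissible for large $n$. For any admissible $k\ge\ell_1$, take $u_0$ from Lemma 2.2 and put $v=\hat g_{k,\lambda}-u_0$. Comparing $Q_n$ at the two splines and using (i), we get
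$$\|v\|^2+\lambda J(v)\le C\{\delta^2+\lambda J(u_0)+|\nu(v)|\}. \tag{12}$$

If $\chi<1$ and $\gamma\le2$, take $m=\delta^{-D/p}$ and $\lambda\asymp\lambda(m)$. Then $\omega_m=\delta$, and (3) gives $\lambda J(u_0)\le C\delta^2$. By (12) and (iii),
$$U^2+V\le C\{1+U+(U^2+V)^{1/2+\vartheta y}\}.$$
The last exponent is below one, so $U\le C$. If $\chi=\sigma>0$, the first term in braces becomes $\ln^Cn$, and so does the bound on $U$.

If $\gamma>2$, take $k\in[\ell_1,2\ell_1]$ and $\lambda=0$. Here $D=\bar D$ and $\omega_k\asymp\delta$, so (12) and (ii) give $\|v\|\le C\delta$.

If $\chi\ge1$, take $k\in[\ell_1,2\ell_1]$ and $\lambda\asymp\Lambda^{4\gamma/\vartheta}\lambda(k)$. By (iv) and Young's inequality,
$$|\nu(v)|\le C\Lambda^{-1}\{\|v\|^2+\lambda J(v)\}+C\Lambda^7/n .$$
By (4), $\lambda J(u_0)\le\Lambda^C\delta^2$. Hence (12) gives $\|v\|\le\Lambda^C\delta$.

2) We verify the conditions of Lemma 2.4. Let
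$$\beta(z)=\prod_a\exp[-1/\{z_a(1-z_a)\}]$$
on $(0,1)^p$, and let $\beta=0$ elsewhere. For $i=0,1$, place $\lceil cf_i\ell_i^p\rceil$ cubes of side $1/\ell_i$ in $[0,1]^p$, all of them disjoint. On each cube of family $i$, let $g_n$ be a rescaled copy of $c'H_i\beta$. Let $g_n=0$ elsewhere. By (2),
$$\|\Delta_h^qg_n\|_{L_\tau}\le Cc'\max_iH_if_i^{1/\tau}\min\{1,(\ell_i|h|)^q\}\le Cc'|h|^r .$$
Thus $g_n\in\mathcal B(r,\tau,L)$ for small $c'$. Since $\|g_n\|\le C\delta$, condition (b) holds with $u_0=0$.

For (a), suppose that $\|u-g_n\|\le c_1\delta$, and fix $i$. On at least half of the cubes $Q$ of family $i$, the root mean square of $u-g_n$ is at most $Cc_1H_i$. Consider such a cube.

If $k\le\ell_i$, then $u$ is a polynomial on one of the $2^p$ subcubes obtained by halving $Q$. On each corresponding subcube, $\beta$ is at a positive distance from the polynomials of coordinate degree at most $d$. This is a contradiction for small $c_1$. Hence $k>\ell_i$.

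Apply Lemma 2.1 to the box of indices whose B-splines do not vanish on $Q$. Its sides are $O(k/\ell_i)$. The resulting spline $u_P$ is a polynomial on $Q$, and
$$\int_Q|u-u_P|^\gamma\le C\ell_i^{-s\gamma}J_Q ,$$
where $J_Q$ is the part of $J(u)$ that comes from this box.

Let $t=\min(\gamma,1)$. The function $\beta$ is also at a positive $L_t$ distance from the polynomials of coordinate degree at most $d$. So, for small $c_1$, the average of $|u-u_P|^t$ over $Q$ is at least $cH_i^t$. By Jensen's inequality,
$$J_Q\ge cH_i^\gamma\ell_i^{s\gamma-p}. \tag{13}$$
The index boxes have bounded overlap. Summing (13) gives $J(u)\ge cf_iH_i^\gamma\ell_i^{s\gamma}$ for both values of $i$, which is (a).

3) The grid in Section 2.3 has $G\asymp\ln^3n$ points. For large $n$, it contains a pair allowed in the proof of 1), and truncation does not increase the error.

Condition on the first half of the sample. For a truncated candidate $u$, the variable $\rho(\ln Y-u(Z))-\rho(\ln\varepsilon)$ has mean $\mu_u\asymp\|u-g\|^2$ and variance at most $C\mu_u$. By Chebyshev's inequality, its validation average is within $\mu_u/2+G^2/n$ of $\mu_u$, except with probability $C/G^2$. A union bound gives
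$$\|\tilde g-g\|^2\le C\min_u\|u-g\|^2+CG^2/n$$
with probability tending to one. The last term is $o(\delta_n^2)$. ∎

## 3. Two Applications

Throughout this section, (A3)–(A5) hold and $2q>p$.

### 3.1. Choice of the Penalty Exponent

The class $\mathcal B(r,\tau,L)$ contains a Hölder ball. Hence no estimator beats $n^{-r/(2r+p)}$ on it when $\ln\varepsilon$ is normal [20]. Call $\gamma$ *optimal* for the class if $\delta_n$ equals this rate, that is, if $D=p/r$. By Theorem 2.1, any other $\gamma$ loses a power of $n$ under every admissible tuning. Define
$$\gamma_*=\frac{2(p-1)}{2q+p-2},\qquad \gamma^*=\begin{cases}\dfrac{p+2q(p-1)}{p+2q(q-1)},&q\ge p,\\[2mm] p/q,&q<p.\end{cases}$$

**Corollary 3.1** *Consider the classes in (A1).*

1) *If $p\ge2$, then $\gamma_*$ is the only exponent that is optimal for all of them, and $\gamma_*<1$. If $p=1$, no $\gamma>0$ is optimal for all of them.*

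2) *An exponent $\gamma>0$ is optimal for all classes with $r>p/\tau$ if and only if $\gamma_*\le\gamma\le\gamma^*$. If $\gamma_*<\gamma\le\gamma^*$, the rate $n^{-r/(2r+p)}$ is attained on each of these classes with no extra factor.*

3) *If the validation in Section 2.3 also ranges over $\gamma=\gamma_*+1/i$, $1\le i\le\ln n$, then $\tilde g$ attains $n^{-r/(2r+p)}$ on every class in (A1) with no extra factor.*

**Proof.** By (1), $\gamma$ is optimal exactly when $\sigma=0$ or $\sigma\le\chi\le1$. The index $\chi$ is continuous and strictly decreasing in $\gamma\in(0,2]$, and it vanishes for $\gamma\geq2$. It tends to $1$ as $\gamma\downarrow\gamma_*$, and it equals $1-p/(2q)$ at $\gamma^*$.

Over all classes, $\sigma$ ranges over $[0,1)$. Over those with $r>p/\tau$, it ranges over $[0,1-p/(2q))$. This proves 1) and 2). For any fixed class, some fixed $i$ gives $\sigma<\chi<1$. The proof of Theorem 2.1, part 3), with $G\asymp\ln^4n$, then gives 3). ∎

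The classes with $r>p/\tau$ are those that embed compactly in the continuous functions. **Table 1** lists some values.

**Table 1.** The pair $(\gamma_*,\gamma^*)$.

| | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
| $q=2$ | $(0,\ 1/5)$ | $(1/2,\ 1)$ | $(4/5,\ 3/2)$ |
| $q=3$ | $(0,\ 1/13)$ | $(1/3,\ 4/7)$ | $(4/7,\ 1)$ |

### 3.2. A Function with a Jump

The function in Theorem 2.1, part 2), changes with $n$. In one dimension, a fixed jump already produces the threshold $\gamma^*=1/(2q^2-2q+1)$.

**Theorem 3.1** *Let $p=1$ and $q\ge2$. Let $g$ be a fixed function with finitely many pieces, each $C^q$ up to its endpoints, and with at least one jump in $(0,1)$. The following hold with probability tending to one. The infima are over admissible pairs, and the constants may depend on $g$.*

1) *If $\gamma<\gamma^*$, then $\inf\|\hat g_{k,\lambda}-g\|\le Cn^{-q/(2q+1)}$.*

2) *If $\gamma>\gamma^*$, then*
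$$c\,n^{-1/(4-2\chi)}\le\inf\|\hat g_{k,\lambda}-g\|\le C\,n^{-1/(4-2\chi)},$$
*and $1/(4-2\chi)<q/(2q+1)$.*

**Proof.** Extend $g$ by zero. Then $\int|\Delta_h^qg|^{1/q}\le C|h|$, so $g\in\mathcal B(q,1/q,L)$ for some $L$. For this class, $\sigma=1-1/(2q)$ and $\kappa=\bar D=2$. Hence $D=1/q$ when $\gamma<\gamma^*$, and $D=2-2\chi>1/q$ when $\gamma>\gamma^*$. Theorem 2.1 gives both upper bounds.

For the lower bound we apply Lemma 2.4. Here $\ell_1=\delta^{-2}$, $H_1=1$ and $R_\delta^\gamma=\delta^{-2(s\gamma-1)}$. Let $Q$ be the interval of length $1/\ell_1$ centered at a jump. If $\|u-g\|\le c_1\delta$, then the root mean square of $u-g$ on $Q$ is at most $c_1$.

Suppose that $k\le\ell_1$. Every polynomial piece of $u$ that meets the middle half of $Q$ then occupies at least a quarter of $Q$. Its derivative there is therefore at most $C\ell_1$ in absolute value. Since $d\ge1$, the spline $u$ is continuous, so it is $C\ell_1$-Lipschitz on the middle half. For small $c_1$, such a function cannot be this close to a function with a fixed jump. Hence $k>\ell_1$.

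After rescaling $Q$, the function $g$ converges to a nonconstant step function. That step is at a positive $L_{\min(\gamma,1)}$ distance from the polynomials of degree at most $d$. The argument for (13) gives $J(u)\ge c_2\ell_1^{s\gamma-1}=c_2R_\delta^\gamma$, which is (a).

For (b), apply Lemma 2.2 with accuracy $A'\delta$. It gives
$$J(u_0)\le C(A')^{-2(s\gamma-1)}R_\delta^\gamma .$$
Since $q\ge2$, we have $s\gamma>1$. So (b) holds for a large constant $A'$. ∎

**Table 2.** Exponent $a$ in the best-tuned error $n^{-a}$ for a function with a jump, when $q=2$. The last column records the upper bound on the error in Theorem 3.1, part 1).

| $\gamma$ | $\ge2$ | $1$ | $1/2$ | $1/3$ | $<1/5$ |
|---|---|---|---|---|---|
| $a$ | $1/4$ | $2/7$ | $1/3$ | $4/11$ | $2/5$ |

## 4. Conclusion and Discussions

Under (A1)–(A5), formula (1) gives the exact exponent of the worst-case rate of the bridge P-spline. For second differences and one covariate, both convex choices $\gamma=1$ and $\gamma=2$ lose a power of $n$ at a single jump, while every $\gamma<1/5$ retains the rate $n^{-2/5}$. For second differences and two covariates, $\gamma=1/2$ is the only exponent that is optimal for every class in (A1).

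The proofs use only the strong convexity of $\rho$ and the bounds on $\rho'$ and $\rho''$ in Lemma 2.3. They therefore also cover least squares P-splines with independent, centered, nonconstant additive errors $\xi$ having all moments, on taking $W=1+|\xi|$.

Three questions remain open. We have not treated $\gamma\ge1$ with $2q\le p$. When $\chi=\sigma>0$ or $\chi\ge1$, we have determined the exponent but not the remaining factor $n^{o(1)}$. Finally, the results concern approximate global minimizers, and for $\gamma<1$ and $p\ge2$ we give no efficient algorithm for finding them.
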